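\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Cost of Explainability in Data-Driven Optimization:\\ When Polynomially Many Precedents Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
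\maketitle

\begin{abstract}
In data-driven explainable optimization, the most explainable solution is the one closest to the solutions of similar past instances, the precedents. We ask how many precedents are needed before this solution is also optimal. We study linear $0/1$ problems with a fixed feasible set and compare solutions by a weighted Hamming distance. The answer depends on whether the circumcenter of the solutions lies in their convex hull. If it lies outside, the $T$-period version of the problem needs exponentially many precedents for every choice of instance features, and we determine the best possible exponent. If it lies in the relative interior, a number of designed precedents polynomial in $T$ suffices for bounded integer costs. Weighting the solution features moves the circumcenter inside for shortest paths in acyclic graphs, assignments and unit-capacity flows. For these problems with $m$ variables, one set of $O(m^6U)$ designed precedents makes the most explainable solution optimal on every instance with integer costs bounded by $U$. We also treat randomly observed precedents. For traveling salesman and assignment problems of size $n$ with i.i.d.\ Gaussian costs, Euclidean distances and a fixed share of the precedents as neighbors, we obtain the exact limiting cost of explainability. Its relative size vanishes once the number of precedents grows faster than $n^3/\ln n$. The explanations in these polynomial results cite many precedents, none of which has to resemble the solution closely.
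\end{abstract}

\section{Introduction}

\subsection{Motivation}

An optimized decision is easier to accept if it resembles what was done in comparable situations. \citet{aigner2024} turn this into an optimization model. For a new instance, one retrieves the most similar historic instances and rates each feasible solution by its distance to their solutions. \citet{aigner2025} ask which instance features should define similarity. They prove that this feature selection problem (FSP-EO) is NP-hard, and they judge a selection by how much longer the most explainable path is than a shortest path. They leave feature weights and the choice of solution features open.

Both papers measure this \emph{cost of explainability} experimentally. The question behind the experiments is whether the cost is inherent, or whether good features and a moderate amount of data remove it. There is reason for pessimism. A combinatorial problem has exponentially many solutions, so a history of polynomial size typically contains nothing close to the new optimum. On the other hand, the most explainable solution is a median of several precedents and need not be close to any one of them.

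We show that both exponential and polynomial data requirements occur. The \emph{solution} features decide between them, through the position of the circumcenter of the feasible set. Throughout, we consider linear $0/1$ problems with a fixed feasible set and a weighted Hamming distance between solutions. The polynomial upper bounds use Euclidean instance distances.

\emph{Our contributions:}
\begin{itemize}
\item For problems with $T$ independent periods, we find the exact exponent of the number of precedents needed by the best conceivable way of retrieving them (Theorem~\ref{thm:exponent}). If the circumcenter lies outside the polytope, no instance features avoid exponentially many precedents.

\item If the circumcenter lies in the relative interior, we design a history on which the most explainable solution is near-optimal for all bounded instances at once. Its size is polynomial in the dimension, the inverse accuracy and a condition number (Theorem~\ref{thm:design}).

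\item For every $0/1$ polytope of the form $\{x\in[0,1]^m: Ax=b\}$, we give solution weights with condition number $m$. Then $O(m^6U)$ designed precedents give cost zero on all instances with integer costs bounded by $U$ (Theorem~\ref{thm:weights}). For shortest paths in acyclic graphs, this is an exponential gain over unweighted solution features.

\item For symmetric problems such as the traveling salesman and assignment problems, with i.i.d.\ Gaussian costs and a fixed share of an observed history as neighbors, we compute the limiting cost of explainability (Theorem~\ref{thm:law}).

\item With the age of a precedent as one more feature, observed histories of polynomial size also work for bounded, symmetrically distributed costs on symmetric problems. Up to an explicit loss, they work for Gaussian costs on fixed-cardinality problems without frequent elements (Theorem~\ref{thm:age}).
\end{itemize}

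\emph{Outline:} Section~\ref{sec:lit} reviews related work, and Section~\ref{sec:setting} introduces the model. Section~\ref{sec:exp} treats the exponential regime. Sections~\ref{sec:design} and~\ref{sec:observed} give the polynomial bounds for designed and for observed histories. Section~\ref{sec:conclusion} discusses limitations and open questions.

\subsection{Related Literature}\label{sec:lit}

The closest works are \citet{aigner2024,aigner2025}. Their theorems concern the computational complexity of finding explainable solutions and features. They do not bound the loss in objective value, and we are not aware of earlier bounds on the number of precedents that this framework needs. Other approaches to comprehensible optimization use decision trees \citep{goerigk2023} or counterfactuals \citep{forel2023}. A price of explainability is studied for tree-based clustering by \citet{dasgupta2020}. \citet{ye2026} ask which linear features determine an optimal decision, without requiring that the decision be derived from precedents.

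Nearest neighbor representations of Boolean functions are studied by \citet{hajnal2022}, \citet{dicicco2024} and \citet{anthony2026}. In particular, \citet{dicicco2024} prove that many neighbors can be exponentially more expressive than one. There, a stored point carries a freely chosen binary label. Here, it must carry an optimal solution of its own instance, and the output is a median in an exponentially large set. Expressivity of neural networks for combinatorial problems is studied, for example, by \citet{hertrich2023}. Minimizing a weighted distance to stored outputs is a standard decoder in structured prediction \citep{ciliberto2016}, and \citet{xavier2021} use the consensus of neighboring solutions to warm-start solvers.

Our proofs use several classical ideas. Theorem~\ref{thm:exponent} follows the pattern of rate-distortion theory \citep{cover2006}. Lemma~\ref{lem:john} is a decomposition of the identity in the spirit of \citet{john1948}, and our weights come from the analytic center \citep{sonnevend1986}. Theorem~\ref{thm:law} uses spherical harmonics \citep{atkinson2012} and Lindeberg's replacement method \citep{chatterjee2006}. The formula for the Hessian of a smoothed optimal value appears in \citet{berthet2020}.

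\section{Problem Setting}\label{sec:setting}

\subsection{Framework for the Most Explainable Solution}

Let $\X\subseteq\{0,1\}^m$ with $|\X|\ge2$ be the feasible set, let $P=\conv\X$, and let $d=\dim P$. Coordinates that are constant on $\X$ are deleted. An instance is a cost vector $c\in\R^m$, and $x(c)$ denotes an optimal solution. The \emph{regret} of $x\in\X$ is
\[
\reg(c,x)=c^\top x-\min_{z\in\X}c^\top z .
\]

A \emph{history} is a list of \emph{precedents} $(c^i,x^i)_{i\in[N]}$, where $x^i$ is optimal for $c^i$. It is \emph{observed} if the $c^i$ and the new instance are i.i.d. It is \emph{designed} if we choose it before the new instance is known, for example by solving simulated scenarios.

For weights $w\in\R^m_{>0}$ and a selection $S\subseteq[m]$ of instance features, we use the distances
\[
d_w(x,z)=\sum_{e\in[m]}w_e|x_e-z_e|,\qquad
d^S(c,c')=\Big(\sum_{e\in S}\frac{(c_e-c'_e)^2}{w_e}\Big)^{1/2}.
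\]
Let $\mathcal N_k(c)$ be the $k$ precedents nearest to $c$. The \emph{most explainable solution} is
\begin{equation}
\hat x\in\argmin_{x\in\X}\sum_{i\in\mathcal N_k(c)}d_w(x,x^i), \tag{MES}\label{mes}
\end{equation}
and $\reg(c,\hat x)$ is the \emph{cost of explainability}. Unless stated otherwise, ties are broken by fixed orders on $[N]$ and $\X$. If $y$ is the mean of the $k$ cited solutions, then \eqref{mes} is equivalent to
\begin{equation}
\min_{x\in\X}\ \sum_{e\in[m]} w_e(1-2y_e)\,x_e. \label{eq:score}
\end{equation}

Problem \eqref{mes} is the explainability objective of \citet{aigner2024} with equal confidence scores and without damping by distance. Their experiments also use a weighted Hamming distance and a Euclidean distance. The factors $1/w_e$ in $d^S$ are our addition. Our lower bounds also cover damping and the $1$-norm used by \citet{aigner2025}.

\subsection{Example for the Role of Solution Features}\label{sec:example}

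Consider shortest paths through $T$ blocks in series. Each block can be crossed by one direct arc or by one of five detours with two arcs each. Let $y_0$ and $y_1,\dots,y_5$ be the shares of cited solutions that take these routes in some block.

With unit weights, \eqref{eq:score} gives the direct arc the score $1-2y_0$ and detour $j$ the score $2-4y_j$. Detour $j$ can therefore only be chosen if $y_j\ge1/4$. Hence a path that consists of detours can only be most explainable if some precedent agrees with it in at least $T/4$ blocks. By Hoeffding's inequality, one precedent does so for at most a fraction $e^{-T/200}$ of these $5^T$ paths. Each of them is the unique optimum for some costs in $\{1,3\}^m$. So $e^{T/200}$ precedents are necessary to avoid all regret, however the instances are compared.

Now give each direct arc the weight $2$. All six routes then have the score $2-4y_j$, and the most frequent route wins even if its lead is tiny. We will see that polynomially many precedents can create the right lead in every block.

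\subsection{Balanced Solution Features}

Let $W=\operatorname{diag}(w)$. In the norm $\|W^{1/2}\cdot\|$, all $0/1$ vectors have the same distance from $(\frac12,\dots,\frac12)$. The projection $o$ of this point onto the affine hull of $\X$, in the same norm, is thus equidistant from all solutions. We call $o$ the \emph{center} and write
\[
\tilde x=W^{1/2}(x-o),\qquad R=\|\tilde x\|,\qquad Q=\conv\{\tilde x:x\in\X\}.
\]
Let $V$ be the $d$-dimensional linear span of $Q$, and let $\Pi$ be the orthogonal projection onto $V$. For $x,z\in\X$ we have
\begin{equation}
d_w(x,z)=\|\tilde x-\tilde z\|^2=2R^2-2\ip{\tilde x}{\tilde z}. \label{eq:ip}
\end{equation}
So \eqref{mes} maximizes the inner product of $\tilde x$ with the sum of the cited vectors $\tilde x^i$.

\begin{definition}[Balanced weights]
The weights $w$ are \emph{balanced} if $o$ lies in the relative interior of $P$. They are \emph{$\kappa$-balanced} if $Q$ contains the ball of radius $R/\kappa$ around $0$ in $V$. We call $\kappa\ge1$ the condition number.
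\end{definition}

In Section~\ref{sec:example}, the center for unit weights has the value $-1/14$ on direct arcs and $3/14$ on detours, so it lies outside $P$. After reweighting, it has the value $1/6$ on every arc.

\section{Theory on Exponential Data Requirements}\label{sec:exp}

We fix $\X$ and $w$ and consider the $T$-period problem $\X^T$, with the same weights in each period. The costs of the periods are i.i.d.\ with an almost surely unique optimum. Let $\nu$ be the distribution of this optimum on $\X$.

To cover all instance features at once, we allow any \emph{citation rule}. Such a rule sees the new instance and the whole history and returns, possibly at random, a probability vector $(p_i)_{i\in[N]}$. The solution $\hat x$ then minimizes $\sum_ip_id_w(\cdot,x^i)$. We say that a sequence of rules has \emph{distance at most $D$} if
\[
\limsup_{T\to\infty}\frac1T\,\E\sum_{i\in[N]}p_i\,d_w(x(c),x^i)\le D .
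\]
This is the objective of the FSP-EO, normalized and evaluated on a new instance. The value $D=\infty$ imposes no requirement.

For $D\in(0,\infty]$, let $\mathcal C(D)$ be the set of distributions $\pi$ on $\X\times\X$ with first marginal $\nu$ that satisfy $\E_\pi d_w\le D$ and
\begin{equation}
\sum_{y\in\X}\pi(x,y)\big(d_w(z,y)-d_w(x,y)\big)\ge0\qquad\forall x,z\in\X. \label{eq:median}
\end{equation}
This set is compact and contains the diagonal distribution, under which $y=x$. Writing $\pi_2$ for the second marginal and $\KL$ for the Kullback--Leibler divergence, we set
\[
E_{\mathrm{obs}}(D)=\min_{\pi\in\mathcal C(D)}\KL(\pi\,\|\,\nu\otimes\nu),\qquad
E_{\mathrm{des}}(D)=\min_{\pi\in\mathcal C(D)}\KL(\pi\,\|\,\nu\otimes\pi_2).
\]

\begin{theorem}\label{thm:exponent}
Let $E=E_{\mathrm{obs}}(D)$ for observed histories and $E=E_{\mathrm{des}}(D)$ for designed histories, and let $T\to\infty$.
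\begin{enumerate}
\item[(a)] If $\limsup\frac1T\ln N<E$, then every sequence of citation rules with distance at most $D$ has expected regret $\Omega(T)$.
\item[(b)] If $\liminf\frac1T\ln N>E$, then there are citation rules with distance at most $D$ (and, in the designed case, histories) such that $\hat x=x(c)$ with probability tending to one. They cite $O(\ln T)$ precedents with equal weights.
\item[(c)] Let $\nu$ have full support. Then $E_{\mathrm{des}}(\infty)=0$ if and only if $o\in P$, and $E_{\mathrm{obs}}(\infty)=0$ if and only if $o$ is the mean of $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $x^*=x(c)$. Draw an index $I$ according to $(p_i)$ and a uniform period $t$, and let $\pi_T$ be the distribution of $(x^*_t,x^I_t)$.

For an observed history, a union bound gives $\Prob(x^*=a,\,x^I=b)\le N\nu^{\otimes T}(a)\nu^{\otimes T}(b)$. So the distribution of $(x^*,x^I)$ has divergence at most $\ln N$ from $(\nu\otimes\nu)^{\otimes T}$. Divergence from a product measure is superadditive and convex, which gives $\KL(\pi_T\|\nu\otimes\nu)\le\frac1T\ln N$. For a designed history, $x^I$ takes at most $N$ values, so its mutual information with $x^*$ is at most $\ln N$. The $x_t^*$ are independent, and mutual information is convex in the conditional distribution. This gives $\KL(\pi_T\|\nu\otimes(\pi_T)_2)\le\frac1T\ln N$.

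Let $\delta_T=\Prob(\hat x_t\ne x^*_t)$. The vector $\hat x_t$ minimizes $\sum_ip_id_w(\cdot,x^i_t)$ over $\X$, and $d_w\le4R^2$ on $\X$. Hence the left-hand side of \eqref{eq:median} for $\pi_T$ is at least $-4R^2\delta_T$. If $\delta_T\to0$ along a subsequence, then a limit point of $\pi_T$ lies in $\mathcal C(D)$ and has divergence below $E$, a contradiction. So $\delta_T\ge\delta>0$ for large $T$. Choose $\gamma>0$ such that the two best solutions of a period differ in cost by less than $\gamma$ with probability at most $\delta/2$. The expected regret is then at least $\gamma\delta T/2$.

(b) Fix $r$ with $E<r<\liminf\frac1T\ln N$. Mix a minimizer with a small multiple of the diagonal distribution. The resulting $\pi$ has divergence below $r$ and $\E_\pi d_w<D$, and \eqref{eq:median} is strict whenever $\nu(x)>0$ and $z\ne x$. In the observed case, let $\nu'=\nu$. In the designed case, let $\nu'=\pi_2$, draw the $x^i$ independently from $\nu'^{\otimes T}$, and set $c^i=\mathbf 1-2x^i$.

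Let $\Lambda(a,b)=\prod_t\pi(b_t\mid a_t)/\nu'(b_t)$. Mark precedent $i$ with probability $e^{-rT}\Lambda(x^*,x^i)$ if this number is at most one, and do not mark it otherwise. Under $\pi^{\otimes T}$, the variable $\ln\Lambda$ is a sum of $T$ bounded i.i.d.\ terms with mean below $r$. By the inequalities of Hoeffding and Markov, there is $\gamma>0$ such that, with probability tending to one, $x^*$ satisfies
\[
\pi^{\otimes T}(\Lambda>e^{rT}\mid x^*)\le e^{-\gamma T}.
\]
Given such an $x^*$, the precedents are marked independently, each with probability at least $e^{-rT}(1-e^{-\gamma T})$. A marked solution has the distribution $\pi^{\otimes T}(\cdot\mid x^*)$ conditioned on $\Lambda\le e^{rT}$. So with probability tending to one, at least $k=\lceil C\ln T\rceil$ precedents are marked, and we cite the first $k$ of them. Up to total variation distance $o(1)$, they are independent draws from $\pi^{\otimes T}(\cdot\mid x^*)$.

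For such draws and a large constant $C$, Hoeffding's inequality and a union bound over $t$ and $z$ show that, with probability tending to one, $x_t^*$ is the unique minimizer in every period. By the law of large numbers, the mean distance from $x^*$ to the cited solutions is also at most $DT$ with probability tending to one. In the designed case, we fix a history for which both events have conditional probability tending to one.

(c) The divergence vanishes only for a product $\pi=\nu\otimes\nu'$, where $\nu'=\nu$ in the observed case. For a product, \eqref{eq:median} says that $\E_{y\sim\nu'}d_w(x,y)$ is constant on $\X$. By \eqref{eq:ip}, this means that $\E_{\nu'}\tilde y\in V$ is orthogonal to $V$, that is, $\nu'$ has mean $o$.
\end{proof}

The rule in (b) is not meant to be comprehensible. It shows that (a) is the strongest exponent that holds for all rules.

\begin{example}\label{ex:majority}
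Let $\X$ be the choice between two parallel arcs, one of which is optimal with probability $a\in(0,\frac12)$. Condition \eqref{eq:median} asks that at least half of the cited solutions use the optimal arc. Hence $E_{\mathrm{obs}}(\infty)=\frac a2\ln\frac1{4a(1-a)}>0$ for all weights, whereas $E_{\mathrm{des}}(\infty)=0$. Without further assumptions, observed data cannot replace designed data.
\end{example}

\section{Designed Histories of Polynomial Size}\label{sec:design}

\subsection{A Construction for Balanced Weights}

We return to the $k$ nearest neighbors under $d^S$. We want the sum of the cited solutions to be an almost linear function of the costs. The difficulty is that each precedent must carry its own optimal solution. The following lemma supplies suitable pairs of instances and solutions.

\begin{lemma}\label{lem:john}
Let $w$ be $\kappa$-balanced. There are $J\le d^2+d+1$ unit vectors $u_j\in V$, vertices $v_j$ of $Q$ that maximize $\ip{u_j}{\cdot}$, and numbers $\lambda_j>0$ with sum one such that
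\[
\sum_j\lambda_ju_j=0\quad\text{and}\quad\sum_j\lambda_jv_ju_j^\top=\beta\,\Pi,\qquad\text{where }\frac{R}{\kappa d}\le\beta\le R .
\]
\end{lemma}

\begin{proof}
Let $u(v)$ be the outer unit normal at a point $v$ of the boundary of $Q$ in $V$. By the divergence theorem, $\int_{\partial Q}u(v)=0$ and $\int_{\partial Q}v\,u(v)^\top=\operatorname{vol}(Q)\,\Pi$. Divide by the surface area and write each $v$ as a convex combination of the vertices of its facet. Carath\'eodory's theorem in dimension $d+d^2$ bounds the number of terms. Taking traces gives $d\beta=\sum_j\lambda_j\ip{u_j}{v_j}\in[R/\kappa,R]$.
\end{proof}

If only the features in $S$ are selected, the other costs have to be replaced by default values $\bar c$. Let $c^S$ agree with $c$ on $S$ and with $\bar c$ elsewhere. For independent costs with means $\bar c$, optimizing $c^S$ is best possible in expectation among all methods that see only the selected features. For $S=[m]$ we have $c^S=c$.

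\begin{theorem}\label{thm:design}
Let $w$ be $\kappa$-balanced, and let $S\subseteq[m]$, $\bar c\in\R^m$, $B>0$ and $\varepsilon\in(0,1]$. There are a designed history of size $N=O(d^3\kappa^2/\varepsilon)$ and a number $k$ such that
\[
\reg(c^S,\hat x)\le\varepsilon RB\qquad\text{for all $c$ with }\|W^{-1/2}c^S\|\le B .
\]
This holds for every way of breaking ties. Each $x^i$ is the unique optimum of $c^i$.
\end{theorem}

\begin{proof}
By scaling we may assume $B=1$. We describe a cost vector $c$ by $g=-W^{-1/2}c$, so that minimizing $c^\top x$ means maximizing $\ip g{\tilde x}$. Let $g_S$ be $g$ with the entries outside $S$ set to zero. Then $d^S(c,c')=\|g_S-g'_S\|$. The vector $c^S$ is described by $g_S+\bar g$ for a fixed $\bar g$ supported outside $S$, and we may assume $\|g_S\|,\|\bar g\|\le1$.

Let $M=\lceil34d^3\kappa/\varepsilon\rceil$ and take the data of Lemma~\ref{lem:john}. Put $\sigma_j=\|(u_j)_S\|$, discard the indices with $\sigma_j=0$, and set $a_j=(u_j)_S/\sigma_j$ and $\gamma_j=M\lambda_j\sigma_j$. Then
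\begin{equation}
\sum_j\gamma_j\le M,\qquad\sum_j\gamma_ja_j=0,\qquad\sum_j\gamma_j\ip{a_j}{g_S}\,v_j=M\beta\,\Pi g_S. \label{eq:three}
\end{equation}
We create two types of precedents.
\begin{itemize}
\item For each $j$ and $\ell=1,\dots,\lceil3\gamma_j\rceil$, we add the instance $t\,u_j/\sigma_j+v_j/(MR)$ with $t=M-2+\ell/\gamma_j$. All vertices have norm $R$, so $v_j$ is the unique maximizer of $\ip{v_j}\cdot$. It is therefore the unique optimum of this instance.
\item The vector $b=M\beta\,\Pi\bar g-2\sum_j\gamma_jv_j$ lies in $V$ and has norm at most $3MR$, so $b/(3M\kappa)\in Q$. Thus $b=\sum_l\alpha_lv'_l$ for at most $d+1$ vertices $v'_l$ and numbers $\alpha_l>0$ with sum $3M\kappa$. We add $\lceil\alpha_l\rceil$ copies of the instance $v'_l/R$, whose unique optimum is $v'_l$.
\end{itemize}
In total, $N\le3M+J+3M\kappa+d+1=O(d^3\kappa^2/\varepsilon)$.

Let $\mathcal A(c)$ be the set of precedents within distance $M$ of $c$. It contains all precedents of the second type, since they have distance at most $2$. For the first type, we have $t-\ip{a_j}{g_S}\ge M/2$, and hence
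\[
0\le\|ta_j-g_S\|-\big(t-\ip{a_j}{g_S}\big)\le1/M .
\]
The summand $v_j/(MR)$ changes the distance by at most $1/M$. So the number $n_j$ of precedents with index $j$ in $\mathcal A(c)$ satisfies
\[
\big|n_j-\gamma_j(2+\ip{a_j}{g_S})\big|\le1+2\gamma_j/M ,
\]
and these errors sum to at most $J+2$.

By \eqref{eq:three}, $|\mathcal A(c)|$ is within $J+2$ of a number that does not depend on $c$. Let $k=|\mathcal A(0)|\ge1$. One of the sets $\mathcal N_k(c)$ and $\mathcal A(c)$ contains the other, so they differ in at most $2(J+2)$ precedents. Using \eqref{eq:three} and the definition of $b$, we obtain
\[
\sum_{i\in\mathcal N_k(c)}\tilde x^i=M\beta\,\Pi(g_S+\bar g)+\Delta,\qquad\|\Delta\|\le\big(3(J+2)+d+1\big)R\le17d^2R .
\]
The solution $\hat x$ maximizes the inner product with this sum. Comparing it with an optimum of $c^S$ gives $M\beta\reg(c^S,\hat x)\le2R\|\Delta\|$. Therefore $\reg(c^S,\hat x)\le34d^3\kappa R/M\le\varepsilon R$.
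\end{proof}

\begin{corollary}\label{cor:dichotomy}
Fix $\X$ and $w$. Suppose that \eqref{mes} shall be optimal on all instances of $\X^T$ with integer costs in $[-U,U]$, where $U\ge1$. If $o$ lies in the relative interior of $P$, a designed history of size polynomial in $T$ and $U$ suffices. If $o\notin P$, then $e^{\Omega(T)}$ precedents are necessary for every choice of instance features and instance distance.
\end{corollary}

\begin{proof}
If $w$ is $\kappa$-balanced for $\X$, it is $\kappa\sqrt T$-balanced for $\X^T$. Apply Theorem~\ref{thm:design} with all features and with $\varepsilon$ small enough that the integer regret is below one. If $o\notin P$, apply Theorem~\ref{thm:exponent} to the period costs $\mathbf 1-2x$ with $x$ uniform on $\X$.
\end{proof}

\subsection{Weights from the Analytic Center}

We now show that a large class of problems can always be balanced. The weight of an element is its inverse variance at the analytic center.

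\begin{theorem}\label{thm:weights}
Suppose that $P=\{y\in[0,1]^m:Ay=b\}$. Let $y^*$ maximize $\sum_e\ln\big(y_e(1-y_e)\big)$ over $P$, and set
\[
w_e=\frac1{y^*_e(1-y^*_e)} .
\]
Then $w$ is $m$-balanced. For $S=[m]$ and every $U\ge1$, there are a designed history of size $O(m^6U)$ and a number $k$ such that, for every $c\in\mathbb Z^m$ with $\|c\|_\infty\le U$, every most explainable solution is optimal.
\end{theorem}

\begin{proof}
No coordinate is constant on $\X$, so $y^*\in(0,1)^m$. The optimality condition reads $\sum_ew_e(1-2y^*_e)(x_e-y^*_e)=0$ for all $x\in\X$. For $x_e\in\{0,1\}$ we have
\[
(x_e-y_e^*)^2=y^*_e(1-y^*_e)+(1-2y^*_e)(x_e-y^*_e).
\]
Hence $\sum_ew_e(x_e-y^*_e)^2=m$ for all $x\in\X$. The equidistant point in the affine hull is unique, so $o=y^*$ and $R=\sqrt m$.

Each summand is at most $m$, and each $x_e$ takes both values. This gives $(1-o_e)/o_e\le m$ and $o_e/(1-o_e)\le m$. If $Ay=b$ and $\|W^{1/2}(y-o)\|\le1/\sqrt m$, then
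\[
(y_e-o_e)^2\le o_e(1-o_e)/m\le\min\{o_e,1-o_e\}^2 ,
\]
and so $y\in P$. Thus $w$ is $m$-balanced.

Since $w_e\ge4$, we can apply Theorem~\ref{thm:design} with $B=U\sqrt m/2$ and $\varepsilon=1/(mU)$. The regret is an integer of at most $1/2$.
\end{proof}

The theorem covers shortest paths in acyclic graphs, assignments and minimum cost flows with unit capacities. On all instances it covers, the Pareto front between cost and explainability is a single point. For paths, the precedents can be given positive costs. To this end, add to all of them the same large multiple of the arc-wise differences of a topological numbering. This does not change their optimal paths. The shift of $g$ is orthogonal to $V$, which contains all constructed instances, so it changes all squared distances to a new instance by the same amount.

\begin{example}
Acyclicity cannot be dropped. Let $\X$ be the simple $s$-$t$ paths in the complete digraph with four inner nodes, and let $w$ be arbitrary. The function $\sum_ew_e(1-2o_e)x_e$ is constant on $\X$. For inner nodes $u,v$, comparing the paths $suvt$ and $svut$ with $sut$ and $svt$ gives
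\[
w_{uv}(1-2o_{uv})+w_{vu}(1-2o_{vu})=0 .
\]
If $o\in P$, this implies $o_{uv}+o_{vu}>1/2$ for all six pairs. But a path has at most three arcs between inner nodes. So $o\notin P$, and Corollary~\ref{cor:dichotomy} gives an exponential lower bound for every fixed $w$.
\end{example}

\section{Observed Histories of Polynomial Size}\label{sec:observed}

By Theorem~\ref{thm:exponent}(c), we should look for situations in which the mean observed solution is the center. Symmetry is one reason for this.

\begin{definition}[Symmetric problem]
Let $w=\mathbf 1$ and $d\ge2$. The problem is \emph{symmetric} if a group $\mathcal G$ of coordinate permutations preserves $\X$, and every linear map $\R^m\to V$ that commutes with $\mathcal G$ is a multiple of $\Pi$.
\end{definition}

In this case $V$ contains no invariant vector $v\ne0$, since $vv^\top$ would be such a map. The traveling salesman problem on $K_n$ with $n\ge4$ and the $n\times n$ assignment problem with $n\ge3$ are symmetric under relabeling of nodes. In both cases, $V$ consists of the edge vectors with sum zero at each node. It is an absolutely irreducible representation that occurs once in $\R^m$ \citep[see][]{sagan2001}, so Schur's lemma applies.

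\subsection{The Exact Cost of Explainability for Gaussian Costs}

We now analyze the method without any weights or tuning. An instance is a standard Gaussian vector $g\in\R^p$ with $p\ge m$. The costs are $c=\mu-(g_1,\dots,g_m)$, where $\mu^\top x$ is constant on $\X$. The other $p-m$ features are irrelevant. Instances are compared by the Euclidean distance on $\R^p$. We regard $V$ as a subspace of $\R^p$ and set
\[
F(a)=\max_{x\in\X}\ip a{\tilde x},\qquad\omega=\E F(g).
\]
Thus $\omega$ is the expected regret of any solution that is chosen without looking at the instance. With the standard normal density $\varphi$ and distribution function $\Phi$, let $\psi(q)=\varphi(\Phi^{-1}(q))^2/q$.

\begin{theorem}\label{thm:law}
Consider a sequence of symmetric problems in this Gaussian model with $d\to\infty$ and $\omega^2/(R^2\sqrt{d\ln d})\to\infty$. Let the history be observed, with $N/(d\ln d)\to\infty$ and $k/N\to q\in(0,1)$. If
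\[
\frac23\,\psi(q)\,\frac{N\omega^2}{R^2\,d\,p}\ \longrightarrow\ s\in[0,\infty],
\qquad\text{then}\qquad
\frac{\E\reg(c,\hat x)}{\omega}\ \longrightarrow\ 1-\sqrt{\frac s{1+s}} .
\]
For $s=\infty$ the limit is zero.
\end{theorem}

The proof shows that the sum of the cited solutions behaves like a noisy copy of the costs with signal-to-noise ratio $s$. We need two lemmas. Matrices carry the Frobenius norm. We write $\theta=g/\|g\|$ and use primes for independent copies. For $u\in(0,1)$, let $B_u(g)$ be the ball around $g$ of Gaussian measure $u$, and let $Kf(g)=\E[f(\theta')\mid g'\in B_u(g)]$ for fixed $g$.

\begin{lemma}\label{lem:harm}
Let $p\ge3$, and let $f$ be a bounded vector-valued function on the unit sphere. Put $f_1(\theta)=p\,\E[\ip\theta{\theta'}f(\theta')]$ and $a(\|g\|)=\E[\ip\theta{\theta'}\mid g'\in B_u(g)]$. Then $a^2\le1/(up)$ and
\[
Kf(g)=\E f+a(\|g\|)f_1(\theta)+h(g),\qquad\text{where }\E\|h\|^2\le\frac{2\,\E\|f\|^2}{up^2}.
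\]
\end{lemma}

\begin{proof}
Fix $\|g\|$. The conditional density of $\theta'$ with respect to the uniform distribution depends only on $\ip\theta{\theta'}$. It is at most $1/u$, so its mean square is at most $1/u$. By the Funk--Hecke formula, such a kernel multiplies all spherical harmonics of degree $j$ by a number $a_j$, and here $a_0=1$ and $a_1=a$. If $D_j$ is the dimension of the space of these harmonics, the squared Hilbert--Schmidt norm is $\sum_jD_ja_j^2\le1/u$. We have $D_1=p$ and $D_j\ge p^2/2$ for $j\ge2$, and $f_1$ is the component of $f$ of degree one.
\end{proof}

\begin{lemma}\label{lem:clt}
Fix $\delta\in(0,1)$, and let $d\to\infty$ and $k/(d\ln d)\to\infty$. Let $z_1,\dots,z_k\in V$ be i.i.d.\ with mean zero, covariance $\Gamma/k$ and $\|z_i\|\le2\sqrt{d/k}$. Let $G$ be standard Gaussian in $V$. Uniformly in $b\in V$ and in the distribution of the $z_i$,
\[
\Big|\E F\Big(b+\sum_iz_i\Big)-\E F(b+G)\Big|\le2\delta\omega+\frac R\delta\|\Gamma-\Pi\|+o(R).
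\]
\end{lemma}

\begin{proof}
The convex function $F_\delta(b)=\E F(b+\delta G)$ satisfies $F\le F_\delta\le F+\delta\omega$. Its Hessian is $H_\delta(b)=\delta^{-1}\E[\nabla F(b+\delta G)\,G^\top]$. Almost everywhere, $\nabla F$ is a vertex of $Q$. Hence $\tr H_\delta\le\omega/\delta$, and Bessel's inequality gives $\|H_\delta\|\le R/\delta$.

We claim that for $\|z\|\le2\sqrt{d/k}$ and $t\in[0,1]$,
\begin{equation}
\big|z^\top\big(H_\delta(b+tz)-H_\delta(b)\big)z\big|\le\delta^2z^\top H_\delta(b)z+\|z\|^2\,o(R/d). \label{eq:stable}
\end{equation}
Let $\delta'=\delta/\sqrt2$ and $\chi=z^\top H_{\delta'}(b+\delta'G)z\in[0,\|z\|^2R/\delta']$. Then $z^\top H_\delta(b)z=\E\chi$. A Gaussian change of measure gives $z^\top H_\delta(b+tz)z=\E[\chi\Lambda]$, where
\[
\ln\Lambda=t\ip zG/\delta'-t^2\|z\|^2/(2\delta'^2).
\]
The variance of $\ln\Lambda$ is $O(d/k)=o(1/\ln d)$. So $\Prob(|\Lambda-1|>\delta^2)=o(d^{-2})$ and $\E(\Lambda-1)^2=O(1)$. Splitting $\E[\chi|\Lambda-1|]$ according to this event and applying the Cauchy--Schwarz inequality proves \eqref{eq:stable}.

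Now replace the $z_i$ one at a time by independent copies of $G/\sqrt k$. In each step, expand $F_\delta$ to second order around the sum of all other terms, and let $H$ be the Hessian there. The first-order terms have mean zero. The second-order terms differ in expectation by at most $R\|\Gamma-\Pi\|/(2\delta k)$. By \eqref{eq:stable}, the two remainders contribute at most
\[
\frac{\delta^2}{2k}\,\E\big[\tr(H\Gamma)+\tr H\big]+o(R/k)\le\frac{\delta}{2k}\big(2\omega+R\|\Gamma-\Pi\|\big)+o(R/k).
\]
Here the event $\|G\|>2\sqrt d$, on which \eqref{eq:stable} does not apply, adds at most $\frac R{\delta k}\E[\|G\|^2;\|G\|>2\sqrt d]=o(R/k)$. Summing over the $k$ steps and adding the smoothing error $\delta\omega$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $u$ be the Gaussian measure of the ball around $g$ that reaches the $(k+1)$-st neighbor. It is the $(k+1)$-st order statistic of $N$ uniform variables. So it is independent of $g$ and tends to $q$ in probability. Given $g$ and $u$, the $k$ neighbors in random order are i.i.d.\ Gaussian vectors conditioned on $B_u(g)$. The expected regret given $u$ lies in $[0,2\omega]$. It therefore suffices to treat deterministic sequences $u\to q$.

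Let $\xi=x(c)-o$, which depends only on $\theta$. By symmetry and by taking traces,
\[
\E\xi=0,\qquad\E[\xi g^\top]=\frac\omega d\,\Pi,\qquad\E[\xi\xi^\top]=\frac{R^2}d\,\Pi .
\]
In particular $0\in Q$, so $F\ge0$. We write $|b|_F=F(b)+F(-b)\le2R\|b\|$. Adding $b$ to an argument of $F$ changes the value by at most $|b|_F$. The solution $\hat x$ maximizes the inner product with
\[
Y=\frac1R\sqrt{\frac dk}\sum_{i\in\mathcal N_k(c)}\tilde x^i=\frac{\sqrt{dk}}R\,K\xi(g)+\zeta .
\]
Given $g$, the vector $\zeta$ is a sum as in Lemma~\ref{lem:clt}, with $\Gamma=\frac d{R^2}\big(K(\xi\xi^\top)-K\xi\,(K\xi)^\top\big)$.

\emph{The conditional mean.} Since $\|g\|$ and $\theta$ are independent, the component of $\xi$ of degree one is $\frac{p\omega}{d\,\E\|g\|}\Pi\theta$. Lemma~\ref{lem:harm} gives
\[
K\xi=\beta\,\frac\omega d\,\Pi\theta+h,\qquad\beta=\frac{p\,a(\|g\|)}{\E\|g\|}=O(1),\qquad\E\|h\|^2=O(R^2/p^2).
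\]
Fix $g$ with $\|g\|/\sqrt p\to1$. The event $g'\in B_u(g)$ says that
\[
Z=\big(\|g'\|^2-p-2\|g\|\ip\theta{g'}\big)/\sqrt{6p}
\]
lies below its $u$-quantile. The pair $(\sqrt p\ip\theta{\theta'},Z)$ has bounded second moments and converges in distribution to a pair of jointly normal standard variables with correlation $-\sqrt{2/3}$. Hence $\beta$ tends in probability to $\beta_0=\sqrt{2/3}\,\varphi(\Phi^{-1}(q))/q$.

Put $\alpha=\beta_0\frac\omega R\sqrt{k/(dp)}$, so that $\alpha^2\to s$. Then
\[
Y=\alpha\,\Pi g+\zeta+\Delta,\qquad\Delta=\alpha\Big(\frac\beta{\beta_0}\sqrt p-\|g\|\Big)\Pi\theta+\frac{\sqrt{dk}}R\,h .
\]
The bracket depends only on $\|g\|$ and has mean absolute value $o(\sqrt p)$, while $\E|\Pi\theta|_F=2\omega/\E\|g\|$. The last summand contributes
\[
O\big(R\sqrt{dk}/p\big)=\alpha\omega\cdot O\big(R^2d/(\omega^2\sqrt p)\big)
\]
to $\E|\Delta|_F$. Since $p\ge d$, the assumption on $\omega$ gives $\E|\Delta|_F=o(\alpha\omega)$.

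\emph{The conditional covariance.} Apply Lemma~\ref{lem:harm} to $f=\xi\xi^\top$. We have $\E\|f_1\|^2=p\,\E[\ip\theta{\theta'}\ip\xi{\xi'}^2]$, where $\ip\xi{\xi'}^2$ is at most $R^4$ and has mean $R^4/d$. For $t=2\sqrt{(\ln d)/p}$, the bound on spherical caps gives $\Prob(\ip\theta{\theta'}>t)\le e^{-pt^2/2}=d^{-2}$. Splitting at $t$ and using $\E\ip\theta{\theta'}^2=1/p$, we obtain
\[
\E\|f_1\|^2\le p\,\frac{R^4}d\Big(t+\frac1{\sqrt p}\Big).
\]
Together with $\E\|K\xi\|^2=O(R^2/p)$, this yields
\[
\E\|\Gamma-\Pi\|=O\big(\sqrt{dt}+d/p\big)=O\big((d\ln d)^{1/4}\big)=o(\omega/R).
\]
Also $R=o(\omega)$. As $\delta$ is arbitrary, Lemma~\ref{lem:clt} allows us to replace $\zeta$ or $-\zeta$ by an independent $G$ inside $\E F$, with error $o(\omega)$.

\emph{Conclusion.} Let $s<\infty$. For every fixed $\tau\in\R$,
\[
\E F(Y+\tau\Pi g)=\E F\big((\alpha+\tau)\Pi g+G\big)+o(\omega)=\omega\sqrt{(\sqrt s+\tau)^2+1}+o(\omega).
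\]
Moreover, $F(Y+\tau\Pi g)\ge F(Y)+\tau\ip g{\hat x-o}$. We take expectations and limits, and then let $\tau\to0$ from both sides. This gives $\E\ip g{\hat x-o}/\omega\to\sqrt{s/(1+s)}$. The claim follows because $\reg(c,\hat x)=F(g)-\ip g{\hat x-o}$.

For $s=\infty$, comparing $\hat x$ with $x(c)$ gives $\alpha\reg(c,\hat x)\le|\zeta|_F+|\Delta|_F$. The right-hand side has mean $O(\omega)+o(\alpha\omega)$, so $\E\reg(c,\hat x)=o(\omega)$.
\end{proof}

\begin{corollary}\label{cor:tsp}
Let $p=m$, $k/N\to q\in(0,1)$ and $N/(n^2\ln n)\to\infty$, and suppose that $N\ln n/n^3\to\sigma\in[0,\infty]$. Then Theorem~\ref{thm:law} applies to the traveling salesman problem with $s=\frac{16}3\psi(q)\sigma$ and to the assignment problem with $s=\frac43\psi(q)\sigma$.
\end{corollary}

\begin{proof}
In both cases $R^2\sim n$. We have $d\sim m\sim n^2/2$ for tours and $d\sim m=n^2$ for assignments. The standard bound $\omega\le R\sqrt{2\ln|\X|}$ gives $\omega\le(1+o(1))n\sqrt{2\ln n}$. The greedy algorithm matches this, since each step takes the best of a fresh set of Gaussian entries, and closing a tour loses $O(\sqrt{\ln n})$. So $\omega^2/R^2\sim2n\ln n$, which grows faster than $\sqrt{d\ln d}$.
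\end{proof}

The formula also quantifies feature selection. The data requirement is proportional to $p$, so halving $p$ by deleting irrelevant features is worth as much as doubling the history. Numerically, $\psi$ is largest at $q\approx0.27$.

\subsection{Other Distributions and Problems without Symmetry}

Finally, let each precedent have an \emph{age} $t^i$ that is uniform on $[0,1]$ and independent of everything else. For instance features $\phi\in\R^L$ and a scale $\Theta$, we use the distance $(\|\phi-\phi^i\|^2+\Theta^2(t^i)^2)^{1/2}$ between the new instance and precedent $i$. We set $k=\lfloor N/2\rfloor$. For large $\Theta$, the mean cited solution is then almost linear in $\phi$.

\begin{lemma}\label{lem:age}
There is an absolute constant $C$ with the following property. Let the pairs $(\phi^i,x^i)$ be i.i.d.\ with $\E\|\phi^i\|^4\le1$, and put $\bar x=\E x^i$, $\Sigma=\Cov(x^i,\phi^i)$ and $h=\Cov(x^i,\|\phi^i\|^2)$. Let $\delta\in(0,1)$, $\Theta\ge C$ and $N\ge C\Theta^8(L+1+\ln(m/\delta))$. With probability at least $1-\delta$, for all $\phi$ with $\|\phi\|\le1$, the mean $y$ of the cited solutions satisfies
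\[
\big\|y-\bar x-\Theta^{-2}(4\Sigma\phi-2h)\big\|_\infty\le C\Theta^{-4}.
\]
\end{lemma}

\begin{proof}
With probability $1-\delta$, the empirical frequencies of a class of VC dimension $v$ are uniformly within $O(\sqrt{(v+\ln(1/\delta))/N})$ of the probabilities \citep{devroye2001}. We apply this to the open and the closed balls in $\R^{L+1}$ and to their intersections with each event $\{x^i_e=1\}$. By a union bound, all deviations are $O(\Theta^{-4})$ with probability at least $1-\delta$.

Let $\Theta\tau$ be the distance to the $k$-th neighbor. The neighbors lie between the open and the closed ball of this radius. Consider a fresh precedent $(\phi',x')$ and put $D=\|\phi-\phi'\|^2$, so that $\E D^2\le16$. Averaged over its age, it lies in either ball with probability
\[
\pi=\min\big\{1,\sqrt{(\tau^2-D/\Theta^2)_+}\big\}.
\]
We have $\E\pi=\frac12+O(\Theta^{-4})$ and $|\pi-\min\{1,\tau\}|\le\sqrt D/\Theta$, so $\tau\in[\frac14,\frac34]$. Therefore $\pi=\tau-D/(2\tau\Theta^2)+O(D^2/\Theta^4)$ for all $D\ge0$, and $\tau=\frac12+O(\Theta^{-2})$. Up to $O(\Theta^{-4})$ in each coordinate, it follows that
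\[
\tfrac12(y-\bar x)=\E[(x'-\bar x)\pi]=-\Theta^{-2}\Cov(x',D)=\Theta^{-2}(2\Sigma\phi-h).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:age}
Let the history be observed, with ages as above, and let $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Let the problem be symmetric. Let the costs follow a $\mathcal G$-invariant distribution on $[0,1]^m$ with an almost surely unique optimum and with $\omega=\E\,c^\top(o-x(c))>0$. Use the features $\phi=c/\sqrt m$. There are $\Theta$ and $N_0$, polynomial in $m$, $1/\omega$ and $1/\varepsilon$, such that for $N\ge N_0$, with probability at least $1-\varepsilon$, we have $\reg(c,\hat x)\le\varepsilon$ for all $c\in[0,1]^m$.

\item[(b)] Let all solutions have the same cardinality, and let $c=\mu-g$ with $g$ standard Gaussian in $\R^m$. Suppose that each element belongs to $x(c)$ with probability at most $\rho\le1/4$. Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be the eigenvalues of $H=\E[x(c)g^\top]$, and let $\omega_0=\E\max_{x\in\X}g^\top x$. For every $L\le m$, there are at most $L$ affine instance features, weights $w$, and numbers $\Theta$ and $N_0$ polynomial in $m$, $\|\mu\|_\infty$ and $1/\varepsilon$ such that for $N\ge N_0$,
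\[
\E\reg(c,\hat x)\le\sum_{j>L}\lambda_j+8\rho\,\omega_0+\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By symmetry, $\bar x=o$, $h=0$ and $\Sigma=-\frac\omega{d\sqrt m}\Pi$. Lemma~\ref{lem:age} with $\delta=\varepsilon$ gives $y-o=-\frac{4\omega}{\Theta^2dm}\Pi c$ up to $C\Theta^{-4}$ in each coordinate. Since $\hat x$ maximizes $\ip{\cdot}{y-o}$, its regret is at most $Cm^3/(\omega\Theta^2)$. This is at most $\varepsilon$ for a polynomially large $\Theta$.

(b) The matrix $H$ is the Hessian at $0$ of the convex function $b\mapsto\E\max_x(b-c)^\top x$, so it is symmetric and positive semidefinite. Let $b_j$ be orthonormal eigenvectors. We keep the indices $j\le L$ with $\lambda_j\ge\varepsilon/m$ and let $\Pi_L$ project onto the span of these $b_j$. For $\hat c=\mu-\Pi_Lg$ we have
\begin{equation}
\E\min_x\hat c^\top x-\E\min_xc^\top x\le\E(\hat c-c)^\top x(c)=\tr\big(H(I-\Pi_L)\big)\le\sum_{j>L}\lambda_j+\varepsilon. \label{eq:tail}
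\end{equation}

We use the features $\phi_j=b_j^\top g/(M\sqrt{\lambda_j})$ for the kept indices. Define $\delta$ by $\sqrt{2\delta}\,m(1+\|\mu\|_\infty)=\varepsilon$, and take $M$ polynomially large such that $\E\|\phi\|^4\le\delta$. Then $\Prob(\|\phi\|>1)\le\delta$ and $\Sigma\phi=\Pi_Lg/M^2$. We set
\[
\eta=\frac4{M^2\Theta^2},\qquad\bar y=\bar x-\frac{2h}{\Theta^2},\qquad w_e=\frac{1+2\eta\mu_e}{1-2\bar y_e}.
\]
For a polynomially large $\Theta$, the weights are positive and $|w_e-1|\le4\rho+\varepsilon/m$. By Lemma~\ref{lem:age}, with probability at least $1-2\delta$ the objective in \eqref{eq:score} equals
\[
\sum_ex_e+2\eta\Big((\mu-W\Pi_Lg)^\top x+O(mM^2/\Theta^2)\Big).
\]
The first sum is constant. For a polynomially large $\Theta$, we conclude that on this event
\[
\reg(\hat c,\hat x)\le\varepsilon+\max_{x,z\in\X}\big((W-I)\Pi_Lg\big)^\top(x-z).
\]
The Gaussian vector $(W-I)\Pi_Lg$ has covariance at most $(4\rho+\varepsilon/m)^2I$. By Jensen's inequality and $\omega_0\le m$, the maximum has mean at most $8\rho\omega_0+2\varepsilon$. On the complementary event we use $\reg(\hat c,\hat x)\le\|\hat c\|_1$, which contributes at most $\varepsilon$ by the Cauchy--Schwarz inequality. Finally, $\hat x$ depends on $g$ only through $\Pi_Lg$, so $\E\,c^\top\hat x=\E\,\hat c^\top\hat x$. Adding \eqref{eq:tail} and replacing $\varepsilon$ by $\varepsilon/5$ completes the proof.
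\end{proof}

Part (a) allows dependent costs, such as the scaled distances between uniformly random cities in a square. In part (b), the first term bounds the loss from using few features, and the second bounds the distortion caused by the solution weights.

\section{Conclusions and Outlook}\label{sec:conclusion}

For linear $0/1$ problems, the amount of data that makes the most explainable solution optimal depends decisively on the solution features. If the center lies outside the polytope, the multi-period problem needs exponentially many precedents, and instance feature selection cannot change this. For acyclic shortest paths, assignments and unit-capacity flows, suitable weights and a designed history of polynomial size remove the cost of explainability for polynomially bounded integer costs. For symmetric problems with Gaussian costs, we determined how this cost decreases as an observed history grows.

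These results have clear limits. The polynomials have high degree, and the designed precedents have costs far larger than those of the instances they explain. The explanations are also long, which is partly unavoidable: there are at most $N^k$ neighborhoods, so reaching every solution requires $k\ge\ln|\X|/\ln N$. Moreover, a small cost of explainability does not imply close resemblance. In the assignment model of Corollary~\ref{cor:tsp}, the optimum is a uniform permutation, so it shares $j$ or more pairs with some precedent with probability at most $N/j!$. Experiments should therefore report the solution distance together with the cost. Theorem~\ref{thm:exponent} gives the data needed to control both in the multi-period model.

Several questions remain. We do not know whether the polynomial bounds hold for the $1$-norm on the original instance features, or when the center lies on the boundary of the polytope. It is also open whether solution features beyond weighted elements give polynomial bounds for road networks with cycles, and for observed histories in which some elements are used most of the time, as in Example~\ref{ex:majority}.

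\end{document}
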